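\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theo}{Theorem}
\newtheorem{pro}{Proposition}
\newtheorem{coro}{Corollary}
\newtheorem{lem}{Lemma}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Pn}{\mathbb{P}_n}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\hd}[1]{\medskip\noindent{\bf #1}}

\begin{document}

\begin{center}
{\bf\large The cost of not iterating in case-control family survival analysis}

\medskip
Claude. Autonomous unpublished manuscript
\end{center}

\section*{Summary}
For case-control family data under a shared frailty model, the Breslow-type estimator of the baseline hazard has to be computed by iteration. Gorfine, Zucker and Hsu replaced the iteration by two passes through the data. We ask how many passes are really needed. The condition under which their procedure was shown to be $\sqrt n$-consistent never holds when cases are drawn at random from the population. We prove that under such sampling the exact rate of the procedure is $\sqrt{n/\log n}$, and that the limit is a single normal variable times a deterministic direction. No fixed number of passes improves the rate. When the log frailty has a log-concave density, the fully iterated hazard estimator is unique, the resulting procedure is $\sqrt n$-asymptotically normal, and $\log\log n/\{2\log(1/\rho)\}-O(1)$ passes are necessary and sufficient for the $\sqrt n$ rate. Here $\rho$ is the spectral radius of an explicit operator. For other frailty distributions, further passes can amplify the error. We show that a linear combination of two runs of the two-stage procedure removes the logarithm without any shape condition on the frailty.

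\section*{Keywords}
Case-control study; Family study; Frailty model; Left truncation; Rate of convergence; Two-stage estimator

\section{Introduction}
In a case-control family study, diseased and disease-free probands are sampled, and ages at onset are then recorded for their relatives. Under a shared frailty model, a relative's hazard at age $t$ depends on the cumulative baseline hazard $\Lambda_0$ at the proband's age, which may exceed $t$. The Breslow-type formula for $\Lambda_0$ is therefore not a forward recursion, as it is in prospective studies (Zucker et al., 2008), but a fixed-point equation.

Shih and Chatterjee (2002) and Hsu et al.\ (2004) used iterative estimators and assessed them by simulation. Gorfine, Zucker and Hsu (2009), hereafter GZH, avoided the iteration. Their first stage uses, at age $t$, only families whose proband is younger than $t$. Their second stage uses all families and takes from the first stage the values of $\Lambda_0$ that are not yet available. They gave a $\sqrt n$ asymptotic normality result for the resulting estimators of the regression and frailty parameters. Later work has treated missing genotypes (Graber-Naidich et al., 2011) and kernel estimation of the marginal survival function (Gorfine et al., 2017; Zucker and Gorfine, 2018). As far as we know, the rate of the two-stage procedure has not been revisited.

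The first stage is in effect an estimator for left-truncated data, with the proband's age as entry time. It is well known that $\sqrt n$ theory for such estimators requires enough early entries (Woodroofe, 1985; Keiding and Gill, 1990; Stute and Wang, 2008), and GZH assume an integrability condition of this kind. In ordinary truncation problems the condition may or may not hold. Here, however, the entry times are themselves ages at onset of the same disease. We shall see that this makes the integral diverge, logarithmically, whatever the baseline hazard.

One might hope that the second stage, which uses all the data, repairs the damage. For Newton-type algorithms a fixed number of steps typically does repair a slow initial estimator (Robinson, 1988; Cheng, 2010). We show that here it does not. We find the limit law after any fixed number of passes, determine the required number of passes up to an additive constant, and give a non-iterative correction. Along the way we obtain the large sample theory of the iterated estimator, which GZH noted was lacking.

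Sections 2 and 3 describe the model and the estimators, and Section 4 states the main results. Section 5 treats restricted proband ages. Section 6 gives two examples and Section 7 a discussion. The proofs are in the Appendix. References to sections, assumptions and tables of GZH are to the arXiv version.

\section{Notation and model formulation}
There are $n$ i.i.d.\ matched sets, the $i$th consisting of case family $i$ and control family $n+i$. Family $i$ has a proband, $j=0$, and relatives $j=1,\ldots,m_i\le m$. For each member we observe an age $T_{ij}\in(0,\tau]$, a disease indicator $\delta_{ij}$ and covariates $Z_{ij}$. The two probands of a set have the same age $A_i=T_{i0}$, whose distribution function is $G$. Given the frailty $\omega_i$, the hazard of member $ij$ is $\omega_ie_{ij}\lambda_0(t)$, where $e_{ij}=\exp(\beta^TZ_{ij})$. The frailty distribution has a scalar parameter $\theta$. We write $\gamma=(\beta^T,\theta)^T$ and $\eta=(\gamma,\Lambda_0)$, and mark true values by $\circ$. Put
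\[
\mu_r(h)=\E(\omega^re^{-h\omega}),\qquad \psi(r,h)=\frac{\mu_{r+1}(h)}{\mu_r(h)},\qquad \sigma^2(r,h)=-\frac{\partial\psi(r,h)}{\partial h}.
\]
Thus $\psi$ and $\sigma^2$ are the mean and variance of the frailty distribution tilted by $\omega^re^{-h\omega}$.

For relatives, let $N_{ij}(t)=\delta_{ij}I(T_{ij}\le t)$ and $Y_{ij}(t)=I(T_{ij}\ge t)$. Let $N_i=\sum_{j\ge1}N_{ij}$, $R_i=\sum_{j\ge1}e_{ij}Y_{ij}$ and $Y_i=\max_{j\ge1}Y_{ij}$. We adopt the model of GZH, which has two parts. First, given the proband data, the covariates and the relatives' past, the $N_{ij}$ have no common jumps and have intensities
\begin{equation}\label{int}
Y_{ij}(t)e_{ij}\,\psi\Big(\delta_{i0}+N_i(t-),\ e_{i0}\Lambda_0(A_i)+\sum_{j'\ge1}e_{ij'}\Lambda_0(T_{ij'}\wedge t)\Big)\lambda_0(t).
\end{equation}
Second, given the age and the unordered pair of proband covariates in a set, each proband is the case with probability proportional to $p_i=e_{i0}\psi(0,e_{i0}\Lambda_0(A_i))$.

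We make the following assumptions. Here and below, $c$ and $C$ are positive constants that may change from line to line, and $\asymp$ means that a ratio lies between two such constants.
\begin{enumerate}
\item The covariates are bounded, and $\gamma$ ranges over a compact rectangle with $\gamma^\circ$ in its interior, so that $\nu^{-1}\le e_{ij}\le\nu$ for some $\nu$. The function $\Lambda_0^\circ$ is finite and strictly increasing on $[0,\tau]$.
\item The frailty is positive and nondegenerate. For $r\le m+2$, $\mu_r$ is three times continuously differentiable in $(h,\theta)$, $h\ge0$.
\item $\Pr\{Y_i(\tau)=1\mid A_i\}\ge y^*>0$ and $\E\{\sum_{j\ge1}|\log\Lambda_0^\circ(T_{ij})|\mid A_i\}\le C$.
\item $G(t)\asymp\Lambda_0^\circ(t)$ on $(0,\tau]$.
\end{enumerate}

Assumption 4 is what population-based sampling produces. Suppose that the case proband is drawn at random from the individuals whose onset precedes a censoring time $T^c>0$, where $T^c$ is independent of onset and frailty given $Z$. If $p^*$ is the proportion of such individuals in the population, then
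\begin{equation}\label{pop}
dG(t)=\frac1{p^*}\E\big[e^{\beta^{\circ T}Z}\mu_1\{e^{\beta^{\circ T}Z}\Lambda_0^\circ(t)\}I(T^c\ge t)\big]\,d\Lambda_0^\circ(t).
\end{equation}
The expectation is bounded and has a positive limit as $t\downarrow0$, which gives Assumption 4. The assumption still holds if cases are selected with an age-dependent probability that is bounded away from zero.

Assumption 7 of GZH requires $\int_0^\tau d\Lambda_0^\circ/\pi<\infty$, where $\pi(t)=\E\{I(A_i<t)\sum_jY_{ij}(t)\}$. By (\ref{pop}), $\pi\le mG\le C\Lambda_0^\circ$, so this integral is infinite.

All the estimators below depend on the ages only through their order. We may therefore change the time scale and assume from now on that
\[
\Lambda_0^\circ=\iota,\qquad\mbox{where }\iota(t)=t.
\]
In particular, $\tau$ now denotes the total cumulative baseline hazard.

\section{The estimators}
For functions $f$ and $f^*$ on $(0,\tau]$, define
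\begin{align*}
H_i(t;f,f^*)={}&\sum_{j\ge1}e_{ij}\{f(T_{ij})I(T_{ij}<t)+f(t-)I(T_{ij}\ge t)\}\\
&+e_{i0}\{f(A_i)I(A_i<t)+f^*(A_i)I(A_i\ge t)\},\\
a_i(t;\gamma,\Lambda,\Lambda^*)={}&R_i(t)\,\psi\{\delta_{i0}+N_i(t-),\,H_i(t;\Lambda,\Lambda^*)\wedge h_{\max}\}.
\end{align*}
So $\Lambda$ is used for the past and $\Lambda^*$ for the future. As in GZH, $h_{\max}$ is a large fixed cap; we require $h_{\max}>(m+1)\nu\tau$. Write $\Pn f=n^{-1}\sum_{i=1}^{2n}f_i$ and $\PP f=\E\,\Pn f$. With $0/0=0$, the successive passes are
\begin{align}
\Lambda_1(t)&=x+\int_0^t\frac{\Pn\{I(A<s)\,dN(s)\}}{\Pn\{I(A<s)\,a(s;\gamma,\Lambda_1,0)\}},\label{p1}\\
\Lambda_{k+1}(t)&=\int_0^t\frac{\Pn\,dN(s)}{\Pn\,a(s;\gamma,\Lambda_{k+1},\Lambda_k)},\qquad k\ge1.\label{p2}
\end{align}
Each is a forward recursion over the relatives' failure times. The starting value is $x=0$ unless stated otherwise. Then $\Lambda_1$ and $\Lambda_2$ are the two stages of GZH, with the switch between past and future made as in their Sections 5 and 9.4.2. A solution of (\ref{p2}) with $\Lambda_{k+1}=\Lambda_k$ is denoted by $\Lambda_\infty$. It is the Shih--Chatterjee type estimator for the frailty model.

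Up to terms free of $\gamma$, the log-likelihood of GZH is
\begin{align*}
\sum_{i=1}^n\log\frac{p_i}{p_i+p_{n+i}}+\sum_{i=1}^{2n}\Big[\sum_{j\ge1}\delta_{ij}\beta^TZ_{ij}
&+\log\mu_{\delta_{i0}+N_i(\tau)}\Big\{\sum_{j\ge0}e_{ij}\Lambda_0(T_{ij})\Big\}\\
&-\log\mu_{\delta_{i0}}\{e_{i0}\Lambda_0(A_i)\}\Big].
\end{align*}
Let $U(\gamma,\Lambda_0)$ be $n^{-1}$ times its gradient in $\gamma$. For $2\le k\le\infty$, the $k$-pass estimator is $\hat\eta_k=(\hat\gamma_k,\Lambda_k(\cdot\,;\hat\gamma_k))$, where $\hat\gamma_k$ is any consistent root of
\begin{equation}\label{ee}
U(\gamma,\Lambda_k(\cdot\,;\gamma))=0.
\end{equation}
The estimator of GZH is $\hat\eta_2$.

Our corrected estimator is computed as follows, with $\kappa_n=n^{-1/2}\log n$.
\begin{enumerate}
\item Run the two-stage procedure, including the solution of (\ref{ee}), once with $x=0$ and once with $x=\kappa_n$. Call the results $\hat\eta_2$ and $\hat\eta_2'$.
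\item In each run, record the discrepancy $\Lambda_1-\Lambda_2$ at the fitted $\gamma$. Call these functions $\Delta$ and $\Delta'$.
\item Let $\hat\alpha$ minimize $\sum_{i=1}^n\{(1-\alpha)\Delta(A_i)+\alpha\Delta'(A_i)\}^2$ over real $\alpha$, and put
$\check\eta=(1-\hat\alpha)\hat\eta_2+\hat\alpha\hat\eta_2'$.
\end{enumerate}
Choosing an affine combination so as to minimize a residual is a device from numerical analysis (Anderson, 1965). It succeeds here in one step because the excess error is one-dimensional.

\section{Asymptotic properties}
Let $a_i^\circ(t)=a_i(t;\gamma^\circ,\iota,\iota)$, and let $\dot a_i$ be the gradient of $a_i$ in $\gamma$ at the same point. In the following definitions $\gamma=\gamma^\circ$. Put
\[
b_i(t)=R_i(t)\sigma^2\{\delta_{i0}+N_i(t-),H_i(t;\iota,\iota)\},\qquad w_{1i}(t)=I(A_i<t),\qquad w_{2i}(t)=1.
\]
For $l=1,2$, let $y_l=\PP(w_la^\circ)$ and
\begin{gather*}
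V_lf(t)=\int_0^t\frac{\PP\{w_l(s)b(s)H(s;f,0)\}}{y_l(s)}ds,\qquad
Wf(t)=\int_0^t\frac{\PP\{b(s)H(s;0,f)\}}{y_2(s)}ds,\\
L_l(t)=\int_0^t\frac{\PP\{w_l(s)\dot a(s)\}}{y_l(s)}ds,\qquad Q_l=(I-V_l)^{-1},\qquad K=Q_2W.
\end{gather*}
The operators act on bounded c\`adl\`ag functions on $(0,\tau]$, with the supremum norm $\|\cdot\|$. The operator $K$ carries the error of one pass into the next. Let $\rho$ be its spectral radius, and define
\[
g_k=K^{k-1}Q_11,\qquad \zeta_1=-Q_1L_1,\qquad \zeta_{k+1}=K\zeta_k-Q_2L_2.
\]
If $\rho<1$, put $g_\infty=0$ and $\zeta_\infty=\lim\zeta_k=-(I-K)^{-1}Q_2L_2$. Let $-\cI$ and $-\cJ$ be the derivatives of $\E U$ at $\eta^\circ$ with respect to $\gamma$ and $\Lambda_0$. Up to sign, the population Jacobian of (\ref{ee}) is
\[
\cD_k=\cI+\cJ\zeta_k^T.
\]
Nonsingularity of $\cD_2$ is the counterpart of Assumption 8 of GZH. Finally, set
\[
v_k=-\cD_k^{-1}\cJ g_k,\qquad \phi_k=(v_k,\ g_k+\zeta_k^Tv_k),\qquad s_n^2=\frac1n\int_{n^{-1/2}}^\tau\frac{dt}{y_1(t)}\asymp\frac{\log n}n.
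\]
Pairs $(\gamma,\Lambda)$ carry the norm $|\gamma|+\|\Lambda\|$. We call $\hat\eta$ \emph{$\sqrt n$-normal} if $\sqrt n(\hat\eta-\eta^\circ)$ converges weakly in this norm to a tight mean-zero Gaussian limit. Assumptions 1--4 are in force throughout this section.

\begin{theo}
Fix $2\le k<\infty$, and suppose that $\cD_k$ is nonsingular. Then (\ref{ee}) has a consistent root, and every such root satisfies
\[
\hat\eta_k-\eta^\circ=\xi_n\phi_k+O_p(n^{-1/2}).
\]
The real random variable $\xi_n$ does not depend on $k$, and $\xi_n/s_n\to N(0,1)$ in distribution. Moreover, $g_k>0$ on $(0,\tau]$ and $\phi_k\ne0$. Hence the exact rate of $\hat\eta_k$ is $\sqrt{n/\log n}$. If $\gamma^\circ$ is known, then $\Lambda_k(\cdot\,;\gamma^\circ)-\Lambda_0^\circ=\xi_ng_k+O_p(n^{-1/2})$.
\end{theo}

The loss is not confined to the baseline hazard. For rare diseases, which are the usual subject of case-control studies, it always reaches $\hat\gamma_k$.

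\begin{pro}
Suppose that $\E\omega=1$ for all $\theta$, and that $d\,\mathrm{Var}(\omega)/d\theta\ne0$ at $\theta^\circ$. There is $\tau_0>0$, depending only on the frailty family, $\theta^\circ$, $m$, $\nu$ and $y^*$, such that the following holds when the total cumulative baseline hazard is less than $\tau_0$. For all $2\le k<\infty$ we have $\cJ g_k\ne0$, so that in Theorem 1 $v_k\neq0$ and $\hat\gamma_k$ is not $\sqrt n$-consistent. If there are no covariates, then also $\cD_k>0$ for all $2\le k\le\infty$.
\end{pro}

To study many passes, we use the condition
\begin{equation}\label{S}
h\sigma^2(r,h)<\psi(r,h)\qquad\mbox{for all }r\le m+1,\ h\le h_{\max}\mbox{ and }\theta.
\end{equation}
It holds whenever $\log\omega$ has a positive log-concave density on the real line (Lemma 3). This covers the gamma, log-normal and inverse Gaussian frailties.

\begin{theo}
Assume (\ref{S}).

(a) For every data set and every $\gamma$, the estimator $\Lambda_\infty$ exists and is unique, and $\Lambda_k\to\Lambda_\infty$ geometrically fast. Also, $0<\rho<1$.

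(b) Suppose that $\cD_\infty$ is nonsingular, and let $k_n\to\infty$. Then (\ref{ee}) has consistent roots for $k=\infty$ and for $k=k_n$. The estimator $\hat\eta_\infty$ is $\sqrt n$-normal, and
\[
\hat\eta_{k_n}-\hat\eta_\infty=\xi_n\phi_{k_n}+o_p(n^{-1/2}),\qquad\mbox{with }\|\phi_k\|\asymp\rho^k\mbox{ for large }k.
\]
Consequently, $\hat\eta_{k_n}$ is $\sqrt n$-consistent if and only if
\[
k_n-\frac{\log\log n}{2\log(1/\rho)}
\]
is bounded below. It differs from $\hat\eta_\infty$ by $o_p(n^{-1/2})$ if and only if this difference tends to infinity.
\end{theo}

Without (\ref{S}), $\rho$ can be arbitrarily large (Section 6). The corrected estimator needs no condition on $\rho$.

\begin{theo}
If $\cD_2$ is nonsingular, then $\check\eta$ is $\sqrt n$-normal.
\end{theo}

The proofs rest on two claims. Claim A treats the first stage with the true weights $a_i^\circ$ in the denominator. Its error is a random constant $\xi_n$, accumulated at very young ages, plus a term of order $n^{-1/2}$ in a weighted norm. Claim B linearizes a single pass, uniformly in its input. Together they show that $\xi_n$ acts just like the starting value $x$ in (\ref{p1}). It is passed on by the positive operator $K$, which cannot annihilate it, and it can be cancelled by varying $x$.

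\section{Extension to restricted proband ages}
Many studies enrol only probands above some minimum age. GZH left the large sample theory for this design to future work. Since $\Lambda_\infty$ does not depend on where the iteration starts, our argument covers the iterated estimator in this design too.

\begin{coro}
Let $G$ be any distribution on $(0,\tau]$. Suppose that Assumptions 1--3 and (\ref{S}) hold. Then $\Lambda_\infty$ exists and is unique, and $\rho<1$. If $\cD_\infty$ is nonsingular, then (\ref{ee}) with $k=\infty$ has a consistent root, and $\hat\eta_\infty$ is $\sqrt n$-normal.
\end{coro}

\section{Examples}
In both examples there are no covariates, and each proband has one relative, censored only at $\tau$.

\hd{Gamma frailty.} Let the frailty have mean 1 and variance $\theta$, and let cases be sampled as in (\ref{pop}). As $t\downarrow0$ we have $G(t)\sim t/p^*$, and $\psi(0,0)+\psi(1,0)=2+\theta^\circ$. Hence $y_1(t)\sim(2+\theta^\circ)t/p^*$, and Theorem 1 gives
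\[
\sqrt{\frac n{\log n}}\,(\hat\theta_2-\theta^\circ)\to N\Big(0,\ \frac{p^*v_2^2}{2(2+\theta^\circ)}\Big).
\]
By Proposition 1, for all small $\tau$ every hypothesis is satisfied and the limiting variance is positive.

\hd{Two-point frailty.} Let $\tau=1$, and let $\omega$ take the values $1$ and $z\ge4$, with odds $e^{3(z-1)/2}$ in favour of $z$. Let $A$ be uniform on $(0,1)$ with probability $\epsilon$, and equal to 1 otherwise. If $f$ is the indicator of $\{1\}$, then $Kf\ge Wf\ge Wf(1)f$, so $\rho\ge Wf(1)$. Put $\bar F_r(s)=\mu_r(1+s)/\mu_r(1)$. As $\epsilon\to0$,
\[
Wf(1)\to\int_0^1\frac{\sum_{r=0,1}\bar F_r(s)\sigma^2(r,1+s)}{\sum_{r=0,1}\bar F_r(s)\psi(r,1+s)}\,ds.
\]
Let $u=e^{(z-1)(1/2-s)}$ and $u_0=e^{(z-1)/2}$, so that $\bar F_r(s)=e^{-s}(1+z^ru)/(1+z^ru_0)$. We have $1/z\le u\le1$ on an interval of length $\log z/(z-1)$. There the numerator is at least $e^{-s}(z-1)^2u/(4u_0)$ and the denominator is at most $4e^{-s}zu/u_0$. The integral is thus at least $(z-1)\log z/(16z)$. So for large $z$ and small $\epsilon$ we have $\rho>1$, and by Lemma 2 the error $\xi_ng_k$ grows geometrically with the number of passes.

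\section{Discussion}
Under population-based sampling, the two-stage procedure has asymptotic efficiency zero relative to $\check\eta$ for every parameter whose coordinate in $\phi_2$ is nonzero. Under (\ref{S}), the same is true relative to the iterated estimator. A logarithm grows slowly, so the loss may be moderate in practice. In Table 1 of GZH, with $n=500$, the standard errors of the two-stage hazard estimates exceed those of the iterated estimates by 11 to 17 percent. Theorem 1 says that such a gap should not be read as a fixed efficiency ratio.

Our results are asymptotic, and we have not studied $\check\eta$ in finite samples. We do not claim that $\check\eta$ or $\hat\eta_\infty$ is semiparametrically efficient. Nor do the results imply that the bootstrap intervals of GZH are invalid: the limit in Theorem 1 is still normal, and resampling may adapt to its scale.

\section{Appendix: Asymptotic theory}
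\subsection{Background}
We abbreviate ``with probability tending to one'' by w.h.p. The symbol $C_n\ge1$ denotes an $O_p(1)$ variable that does not depend on the arguments over which a bound is said to be uniform. When $\PP$ is applied to an expression containing an estimator, the estimator is held fixed. We write $Gf=\int f\,dG$.

On $[0,h_{\max}]$, the functions $\psi$ and $\sigma^2$ are bounded above and away from zero, and $\psi$ is Lipschitz. So for nonnegative $\Lambda$ and $\Lambda^*$,
\begin{gather}
cY_i\le a_i\le CY_i,\qquad cY_i\le b_i\le CY_i,\qquad|\dot a_i|\le CY_i,\label{bd}\\
|a_i(t;\gamma,\Lambda,\Lambda^*)-a_i^\circ(t)|\le CY_i(t)\Big\{|\gamma-\gamma^\circ|+\sup_{s<t}|\Lambda(s)-s|+\|\Lambda^*-\iota\|\Big\}.\label{lip}
\end{gather}
By Assumptions 3 and 4, $y_1(t)\asymp t$ and $y_2(t)\asymp1$. By (\ref{int}), the processes $M_i(t)=N_i(t)-\int_0^ta_i^\circ ds$ are orthogonal martingales.

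The score $U^\circ=U(\gamma^\circ,\iota)$ is an average of bounded i.i.d.\ vectors with mean zero. Indeed, its proband part is the score of a correctly specified binary model. For its other part, take $\Lambda_0=\iota$ and $\gamma$ near $\gamma^\circ$. The process $\log\mu_{\delta_{i0}+N_i(t)}\{H_i(t;\iota,\iota)\}$ has differential $\log\psi\,dN_i-R_i\psi\,dt$. Hence the relatives' score is a sum of integrals of $\partial\log(e_{ij}\psi)/\partial\gamma$ against the compensated $N_{ij}$.

\subsection{Technical preliminaries}
\begin{lem}
Let $\mathcal F$ be a uniformly bounded class of functions of a matched set, whose $L_2$ bracketing entropy at level $\epsilon$ is at most $C/\epsilon$. Then $|(\Pn-\PP)f|\le C_nn^{-1/2}$ on $\mathcal F$. Moreover,
\[
|(\Pn-\PP)(f-f')|\le C_n\kappa^{4/3}
\]
for all $\kappa\ge n^{-1/2}$ and all $f,f'\in\mathcal F$ with $\sup|f-f'|\le\kappa$.
\end{lem}

\hd{Proof:} We use Lemma 3.4.2 of van der Vaart and Wellner (1996). For a uniformly bounded class with $L_2$ norms below $\delta$ and bracketing integral $J(\delta)$, it bounds the expected supremum of $\sqrt n|\Pn-\PP|$ by $CJ(\delta)\{1+J(\delta)/(\delta^2\sqrt n)\}$. Here $J(\delta)\le C\sqrt\delta$. A constant $\delta$ gives the first assertion. That assertion implies the second when $\kappa>n^{-1/3}$. Taking $\delta\asymp n^{-1/3}$ gives the bound $C_nn^{-2/3}$ for differences of size at most $n^{-1/3}$, and $n^{-2/3}\le\kappa^{4/3}$. \hfill$\square$

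\medskip
Functions on the line with bounded supremum and bounded total variation satisfy this entropy bound under every probability measure (van der Vaart and Wellner, 1996, Theorem 2.7.5). The bound is preserved by Lipschitz functions of finitely many such classes and of bounded Euclidean parameters. So Lemma 1 applies to $w_l(t)a(t;\gamma,\Lambda,\Lambda^*)$ and to the summands of $U(\gamma,\Lambda)$, indexed by $t$, $\gamma$ and nondecreasing $\Lambda,\Lambda^*$ with values in $[0,\tau+1]$. It also applies to $\int\varphi w_l\,dM$ and to $\varphi(A)$, indexed by functions $\varphi$ with supremum and variation at most $C$.

Put $\chi(t)=1+\log(\tau/t)$ and $\|f\|_\chi=\|f/\chi\|$.

\begin{lem}
(a) $Q_1$ and $Q_2$ are bounded positive operators. Also, $\|Q_1f\|_\chi$, $\|Kf\|$ and $G|f|$ are at most $C\|f\|_\chi$.

(b) $0<\rho<\infty$ and $\|K^k\|\asymp\rho^k$. Uniformly in $k\ge2$ and $t$, we have $g_k(t)\asymp\rho^kt$, and these functions are nondecreasing.
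\end{lem}

\hd{Proof:} (a) By (\ref{bd}), $|V_lf(t)|\le C\int_0^t\sup_{u<s}|f(u)|\,ds$. So $\|V_l^j\|\le(C\tau)^j/j!$, and $Q_l=\sum_{j\ge0}V_l^j$ is bounded and positive. By Assumption 4,
\[
\int_{(0,s]}\chi\,dG=\chi(s)G(s)+\int_0^sG(u)\frac{du}u\le Cs\chi(s).
\]
This bounds $G|f|$, and hence $\|Wf\|$ and $\|Kf\|$, by $C\|f\|_\chi$. With Assumption 3 it also gives $\PP\{w_1(s)b(s)H(s;\chi,0)\}\le Cs\chi(s)$. Since $y_1(s)\asymp s$ and $\chi$ is integrable, $\|V_1f\|\le C\|f\|_\chi$. Now use $Q_1=I+Q_1V_1$.

(b) Let $f\ge0$ be nondecreasing. Then $Kf=Wf+V_2Kf$ is nondecreasing. We have $Wf(t)\le Ct\,Gf$. In the other direction, Assumption 3 gives
\[
Wf(t)\ge c\int(t\wedge s)f(s)\,dG(s)\ge\frac{ct}\tau G(\iota f)\ge\frac{ct}\tau\,G\iota\;Gf,
\]
where the last step holds because $\iota$ and $f$ are both nondecreasing. Also $\iota\le Q_2\iota=\iota+V_2Q_2\iota\le C\iota$. Therefore $Kf\asymp(Gf)\iota$, with constants free of $f$.

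Put $u_k=G(K^k\iota)$. It follows that $K^k\iota\asymp u_k\iota$, and then, by positivity, that $u_{k+j}\asymp u_ku_j$. So $Cu_k$ is submultiplicative and $cu_k$ is supermultiplicative. By Fekete's lemma, $u_k^{1/k}$ has a limit $\rho'\in(0,\infty)$, and $cu_k\le\rho'^k\le Cu_k$. Since $K1\asymp\iota$, we get $\|K^k\|=\|K^k1\|\asymp\rho'^k$, so that $\rho'=\rho$. Finally, $1\le g_1\le C$ gives $g_k\asymp K^{k-1}1\asymp\rho^k\iota$. \hfill$\square$

\begin{lem}
If $\log\omega$ has density $e^{-\varphi}$, with $\varphi$ finite and convex on the real line, then (\ref{S}) holds.
\end{lem}

\hd{Proof:} We may take $h>0$. Under the tilted distribution, $u=\log\omega$ has density proportional to $\exp\{ru-he^u-\varphi(u)\}$. This density and its product with $e^u$ are log-concave and integrable, so we may integrate by parts without boundary terms. Doing so with the function $e^u-\psi$ gives
\[
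\psi=\mathrm{Cov}\{e^u,\ he^u+\varphi'(u)\}=h\sigma^2+\mathrm{Cov}\{e^u,\varphi'(u)\}.
\]
The last covariance is positive, since $\varphi'$ is nondecreasing and not constant. \hfill$\square$

\subsection{The two stages with known weights}
For $l=1,2$, define
\[
S_l=\Pn(w_la^\circ),\qquad \Omega_l(t)=\int_0^t\frac{\Pn(w_l\,dN)}{S_l},\qquad B_l=\Omega_l-\iota.
\]
Put $\xi_n=B_1(\tau)$ and $F_n=\xi_n-B_1$.

\hd{Claim A:} \emph{We have $\|B_1\|=O_p(s_n)$, and $\xi_n/s_n\to N(0,1)$ in distribution. The triple $\sqrt n(F_n/\chi,\,B_2,\,U^\circ)$ converges weakly, in the supremum norm, to a tight mean-zero Gaussian limit.}

\hd{Proof:} Let $t_n=n^{-1/2}$. The compensator of $\Omega_1$ is $\int_0^tI(S_1>0)\,ds\le t$. So by Markov's inequality,
\begin{equation}\label{early}
\sup_{t\le t_n}|B_1(t)|\le\Omega_1(t_n)+t_n=O_p(n^{-1/2}).
\end{equation}

Next, $S_1(t)\ge c\Pi(t)$, where $\Pi(t)=n^{-1}\sum_{i\le n}I(A_i<t)Y_i(\tau)$. The process $\Pi$ is nondecreasing, and $n\Pi(t)$ is binomial with mean at least $cnt$. By Chebyshev's inequality, $\Pi(t)$ falls below half its mean with probability at most $C/(nt)$. Summing over the points $t=2^jt_n$ shows that, w.h.p., $S_1(t)\ge ct$ on all of $[t_n,\tau]$.

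The martingale
\[
\int_{t_n}^tI\{S_1(s)\ge cs\}\Big(\frac1{S_1}-\frac1{y_1}\Big)\Pn(w_1\,dM)
\]
has variance at most $Cn^{-2}\int_{t_n}^\tau s^{-2}ds=O(n^{-3/2})$, because $\E\{S_1(s)-y_1(s)\}^2\le Cs/n$. By Doob's inequality, uniformly for $t\ge t_n$,
\begin{equation}\label{late}
B_1(t)=B_1(t_n)+M^*(t)+O_p(n^{-3/4}),\qquad M^*(t)=\Pn\int_{t_n}^t\frac{w_1\,dM}{y_1}.
\end{equation}
The variance of $M^*(\tau)$ is $s_n^2$, so $\|B_1\|=O_p(s_n)$. Also, $M^*(\tau)$ is a sum of $n$ i.i.d.\ mean-zero terms, each bounded by $Cn^{-1}t_n^{-1}=o(s_n)$. Lindeberg's theorem, with (\ref{early}) and (\ref{late}), gives the limit of $\xi_n/s_n$.

The same martingale argument, with $S_2\ge c$, gives $B_2(t)=\Pn\int_0^tdM/y_2+O_p(n^{-1})$ uniformly. For fixed $\epsilon>0$, (\ref{late}) gives $F_n(t)=\Pn\int_t^\tau w_1dM/y_1+o_p(n^{-1/2})$ uniformly on $[\epsilon,\tau]$. The summands are differences of bounded monotone processes, and so form Donsker classes. Thus the triple converges if $F_n$ is restricted to $[\epsilon,\tau]$.

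It remains to show that $\sqrt nF_n/\chi$ is small on $(0,\epsilon)$. On $(0,t_n]$ it is $O_p(\sqrt{\log n}/\log n)$. For $t\ge t_n$, consider the blocks $2^j\le\chi(t)<2^{j+1}$. On block $j$, Doob's inequality gives $\E\sup n|M^*(\tau)-M^*(t)|^2\le C2^j$. Hence
\[
\E\sup_{t_n\le t\le\epsilon}\frac{n|M^*(\tau)-M^*(t)|^2}{\chi(t)^2}\le C\sum_{j:\,2^{j+1}>\chi(\epsilon)}2^{-j}\le\frac C{\chi(\epsilon)}.
\]
This tends to zero with $\epsilon$, uniformly in $n$. \hfill$\square$

\subsection{A representation of one pass}
Let $l\in\{1,2\}$ and $x\ge0$, and let $\Lambda^*$ be nonnegative and nondecreasing. Let $\Lambda$ solve
\[
\Lambda(t)=x+\int_0^t\frac{\Pn(w_l\,dN)}S,\qquad S(s)=\Pn\{w_l(s)a(s;\gamma,\Lambda,\Lambda^*)\}.
\]
When $l=1$ the input $\Lambda^*$ plays no role, and we set $\Lambda^*=\iota$. Put
\[
\kappa=\kappa_n+x+|\gamma-\gamma^\circ|+\|\Lambda^*-\iota\|.
\]

\hd{Claim B:} \emph{Let $\varepsilon_n\to0$. W.h.p., simultaneously for all $(x,\gamma,\Lambda^*)$ with $\kappa\le\varepsilon_n$, we have $\|\Lambda-\iota\|\le C\kappa$ and}
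\[
\big\|\Lambda-\iota-Q_l\{x+B_l-L_l^T(\gamma-\gamma^\circ)+W(\Lambda^*-\iota)\}\big\|\le C_n\kappa^{10/9}.
\]

\hd{Proof:} By Claim A and Lemma 1, we may assume that $\|B_l\|\le\kappa_n$ and $\|S_l-y_l\|\le\kappa_n$. Put $D=\Lambda-\iota$ and $\Gamma=(S_l-S)/S$. Then
\[
D(t)=x+B_l(t)+\int_0^t\Gamma\,d\Omega_l.
\]
By (\ref{bd}) and (\ref{lip}), $|\Gamma(s)|\le C\{\kappa+\sup_{u<s}|D(u)|\}$, however small the risk set is. Since $\Omega_l(\tau)\le\tau+1$, Gronwall's inequality gives $\|D\|+\|\Gamma\|+\|S-S_l\|\le C\kappa$.

With $H$ evaluated at $\beta^\circ$, define
\[
\Gamma^\circ(s)=\frac{\PP\{w_l(s)b(s)H(s;D,\Lambda^*-\iota)\}-\PP\{w_l(s)\dot a(s)\}^T(\gamma-\gamma^\circ)}{y_l(s)}.
\]
Then $\|\Gamma^\circ\|\le C\kappa$, and the indefinite integral of $\Gamma^\circ$ is $V_lD+W(\Lambda^*-\iota)-L_l^T(\gamma-\gamma^\circ)$. Since $Q_l$ is bounded, it suffices to show that
\begin{equation}\label{goal}
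\sup_t\Big|\int_0^t\Gamma\,d\Omega_l-\int_0^t\Gamma^\circ ds\Big|\le C_n\kappa^{10/9}.
\end{equation}

Split the integrals at $t_0=\kappa^{1/9}$. Over $(0,t_0]$, both are at most $C\kappa(t_0+\kappa)\le C\kappa^{10/9}$.

On $(t_0,\tau]$, the functions $y_l$, $S_l$ and $S$ are all at least $ct_0$ for large $n$, and
\[
d\Omega_l=ds+\Pn(w_l\,dM)/S_l.
\]
For large $n$ the cap $h_{\max}$ is inactive. Lemma 1 and a Taylor expansion then give $|S_l-S-y_l\Gamma^\circ|\le C_n\kappa^{4/3}$. As $|S-y_l|\le C\kappa$, it follows that $|\Gamma-\Gamma^\circ|\le C_n\kappa^{4/3}/t_0$. This takes care of the $ds$ part.

The remaining part is $t_0^{-2}\,\Pn\int\varphi w_l\,dM$, where
\[
\varphi=t_0^2\,\frac\Gamma{S_l}\,I_{(t_0,t]}=t_0^2\Big(\frac1S-\frac1{S_l}\Big)I_{(t_0,t]}.
\]
The first expression shows that $\|\varphi\|\le C\kappa$. Each function $w_{li}a_i$ has total variation at most $C$, and hence so do $S$ and $S_l$. The second expression therefore shows that $\varphi$ has variation at most $C$. For a fixed function $\varphi$, $\PP\int\varphi w_l\,dM=0$. So Lemma 1, which does not require predictability, bounds this part by $C_nt_0^{-2}\kappa^{4/3}=C_n\kappa^{10/9}$. This proves (\ref{goal}). \hfill$\square$

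\subsection{Proof of Theorem 1}
For use in Theorem 3, we allow a starting value $x\in\{0,\kappa_n\}$ in (\ref{p1}). From now on $\kappa=\kappa_n+|\gamma-\gamma^\circ|$. Expansions hold w.h.p., uniformly over $|\gamma-\gamma^\circ|\le\varepsilon_n$, for any given $\varepsilon_n\to0$.

\medskip\noindent\underline{Step I}. Define $X_{1n}=-Q_1F_n$ and $X_{k+1,n}=KX_{kn}+Q_2B_2$. Since $B_1=\xi_n-F_n$, applying Claim B $k$ times gives
\begin{equation}\label{master}
\Lambda_k(\cdot\,;\gamma)-\iota=(\xi_n+x)g_k+\zeta_k^T(\gamma-\gamma^\circ)+X_{kn}+O(C_n\kappa^{10/9}).
\end{equation}
By Lemma 2(a), $X_{1n}/\chi$ and the $X_{kn}$ with $k\ge2$ are bounded linear images of $(F_n/\chi,B_2)$. By Claim A they are $O_p(n^{-1/2})$.

\medskip\noindent\underline{Step II}. For nonnegative nondecreasing $\Lambda$ with $\|\Lambda-\iota\|\le C\kappa$, Lemma 1 and a Taylor expansion give
\[
U(\gamma,\Lambda)=U^\circ-\cI(\gamma-\gamma^\circ)-\cJ(\Lambda-\iota)+O(C_n\kappa^{4/3}).
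\]
Put $z_{kn}=\cD_k^{-1}(U^\circ-\cJ X_{kn})=O_p(n^{-1/2})$. Substituting (\ref{master}), we obtain
\begin{equation}\label{score}
\cD_k^{-1}U(\gamma,\Lambda_k(\cdot\,;\gamma))=(\xi_n+x)v_k+z_{kn}-(\gamma-\gamma^\circ)+O(C_n\kappa^{10/9}).
\end{equation}

\medskip\noindent\underline{Step III}. By (\ref{score}), the continuous map $\gamma\mapsto\gamma+\cD_k^{-1}U(\gamma,\Lambda_k(\cdot\,;\gamma))$ sends the ball $|\gamma-\gamma^\circ|\le n^{-1/3}$ into itself w.h.p. Brouwer's theorem gives a consistent root.

Any consistent root lies w.h.p.\ within some $\varepsilon_n\to0$ of $\gamma^\circ$. So (\ref{score}) yields $|\hat\gamma_k-\gamma^\circ|\le O_p(\kappa_n)+o_p(1)|\hat\gamma_k-\gamma^\circ|$, and hence $\hat\gamma_k-\gamma^\circ=O_p(\kappa_n)$. Returning to (\ref{score}) and (\ref{master}), we find
\begin{equation}\label{final}
\hat\eta_k-\eta^\circ=(\xi_n+x)\phi_k+\Xi_{kn}+O_p(\kappa_n^{10/9}),\qquad\Xi_{kn}=(z_{kn},\ X_{kn}+\zeta_k^Tz_{kn}).
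\end{equation}
Here $\Xi_{kn}=O_p(n^{-1/2})$ and $\kappa_n^{10/9}=o(n^{-1/2})$. Claim A gives the limit of $\xi_n/s_n$, and Lemma 2(b) gives $g_k>0$. If $v_k=0$ then $\phi_k=(0,g_k)$, so $\phi_k\ne0$ in every case. The assertion for known $\gamma^\circ$ is (\ref{master}). \hfill$\square$

\subsection{Proofs of Theorem 2 and Corollary 1}
\hd{Part (a).} By compactness, (\ref{S}) gives $h\sigma^2\le q\psi$ for some $q<1$. That is, $\log\psi(r,h\wedge h_{\max})$ is $q$-Lipschitz as a function of $\log h$.

Consider the step functions that start at zero and have positive jumps exactly at the relatives' failure times. Let the distance between two of them be the largest absolute log ratio of corresponding jumps. This is the metric of Thompson (1963), and it is complete. Feed two inputs at distance $\delta$ into (\ref{p2}). Suppose that the jumps of the two outputs before a given failure time have absolute log ratios at most $q\delta$. Then, at that time, the two values of each $H_i$ are both zero or have absolute log ratio at most $\delta$. So the two new jumps have absolute log ratio at most $q\delta$. By induction, a pass is a contraction with ratio $q$. This gives existence, uniqueness and geometric convergence. Since $q$ does not depend on $\gamma$, it also shows that $\Lambda_\infty$ is continuous in $\gamma$.

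Further, $b_i(t)H_i(t;\iota,\iota)\le qa_i^\circ(t)$, so $(V_2+W)\iota\le q\iota$. Hence $W\iota\le q(I-V_2)\iota$, and so $K\iota\le q\iota$. Since $K1\le C\iota$, we get $\|K^k\|\le Cq^k$ and $\rho\le q$. Lemma 2(b) gives $\rho>0$.

\hd{Part (b).} We first show that (\ref{master}) holds uniformly in $k$. Put $D_k=\Lambda_k-\iota$, and define $r_k$ by
\[
D_{k+1}=KD_k+Q_2\{B_2-L_2^T(\gamma-\gamma^\circ)\}+r_k.
\]
W.h.p., $D_1$ and the middle term on the right have norm at most $C_0\kappa$, for a constant $C_0$. Put $C_1=(2C_0+1)\sum_{j\ge0}\|K^j\|$. By Claim B, on one event of probability tending to one, and for all $k$,
\[
\|D_k\|\le C_1\kappa\quad\mbox{implies}\quad\|r_k\|\le C_n\kappa^{10/9}\le\kappa.
\]
If $\|r_j\|\le\kappa$ for all $j\le k$, then solving the recursion gives $\|D_{k+1}\|\le C_1\kappa$. By induction, the bound on $r_k$ holds for every $k$. Since $\sum\|K^j\|<\infty$, (\ref{master}) holds uniformly in $k$. Letting $k\to\infty$, it holds also for $k=\infty$, with $X_{\infty n}=(I-K)^{-1}Q_2B_2$.

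As $\cD_k\to\cD_\infty$, Steps II and III apply to $k=k_n$ and to $k=\infty$, and give (\ref{final}) in both cases. We have $\phi_\infty=0$, and $\Xi_{\infty n}$ is a bounded linear image of $(B_2,U^\circ)$. So $\hat\eta_\infty$ is $\sqrt n$-normal. Moreover,
\[
X_{kn}-X_{\infty n}=K^{k-2}(X_{2n}-X_{\infty n}),
\]
so $\Xi_{k_nn}-\Xi_{\infty n}=o_p(n^{-1/2})$. This proves the expansion of $\hat\eta_{k_n}-\hat\eta_\infty$.

For large $k$, both $\zeta_k$ and $\cD_k^{-1}$ are bounded. The definition of $\phi_k$ then gives $\|\phi_k\|\asymp\|g_k\|\asymp\rho^k$. Thus
\[
\sqrt n\,\|\xi_n\phi_{k_n}\|\asymp|\xi_n/s_n|\,\rho^{k_n}\sqrt{\log n}.
\]
The variable $|\xi_n/s_n|$ is bounded away from zero and infinity in probability. The left side is therefore $O_p(1)$ exactly when $\rho^{k_n}\sqrt{\log n}$ is bounded, and $o_p(1)$ exactly when it tends to zero. Taking logarithms completes the proof. \hfill$\square$

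\hd{Proof of Corollary 1:} Assumption 4 was not used for the contraction property, for the bound $\|K^k\|\le Cq^k$, for the convergence of $(B_2,U^\circ)$, or for Claim B with $l=2$. For the purpose of the proof, start (\ref{p2}) from $\Lambda_1=\iota$. The passes still converge to $\Lambda_\infty$. The induction in part (b), now with $D_1=0$, gives (\ref{master}) for $k=\infty$, without the term in $\xi_n$. Steps II and III finish the argument. \hfill$\square$

\subsection{Proof of Theorem 3}
Define
\[
d=g_1-g_2+(\zeta_1-\zeta_2)^Tv_2,\qquad X_n'=X_{1n}-X_{2n}+(\zeta_1-\zeta_2)^Tz_{2n}.
\]
The function $d$ is Lipschitz, and $d(0+)=1$. Since $G$ charges every neighbourhood of zero, $Gd^2>0$. By (\ref{master}) and (\ref{final}), with errors $O_p(\kappa_n^{10/9})$ in the supremum norm,
\[
\Delta=\xi_nd+X_n',\qquad\Delta'-\Delta=\kappa_nd,\qquad\hat\eta_2'-\hat\eta_2=\kappa_n\phi_2.
\]
In particular, $\hat d=(\Delta'-\Delta)/\kappa_n=d+O_p(\kappa_n^{1/9})$.

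Let $G_n$ be the empirical distribution of $A_1,\ldots,A_n$. We have $\|\Delta\|=O_p(\kappa_n)$, and w.h.p.\ the product $d\Delta$ has variation at most $C$. By Lemma 1, $(G_n-G)(d\Delta)=O_p(\kappa_n^{4/3})$. Hence
\[
\hat\alpha\kappa_n=-\frac{G_n(\hat d\Delta)}{G_n\hat d^2}=-\frac{G(d\Delta)}{Gd^2}+O_p(\kappa_n^{10/9})=-\xi_n-\frac{G(dX_n')}{Gd^2}+O_p(\kappa_n^{10/9}),
\]
where $d\Delta$ and $dX_n'$ are pointwise products. In particular, $\hat\alpha=O_p(1)$. In $\check\eta=\hat\eta_2+\hat\alpha(\hat\eta_2'-\hat\eta_2)$ the terms in $\xi_n$ cancel, leaving
\[
\check\eta-\eta^\circ=\Xi_{2n}-\frac{G(dX_n')}{Gd^2}\,\phi_2+o_p(n^{-1/2}).
\]
By Lemma 2(a), the leading terms are a bounded linear image of $(F_n/\chi,B_2,U^\circ)$. Claim A gives the result. \hfill$\square$

\subsection{Proof of Proposition 1}
Take $\tau\le1$. The constants in this proof depend only on the quantities listed in the proposition. Write $\dot\psi=\partial\psi/\partial\theta$, and let $\cJ_\theta$ be the $\theta$-component of $\cJ$. We have $\psi(0,0)=1$ and $\dot\psi(0,0)=0$. Put $\psi_1=\psi(1,0)=1+\mathrm{Var}(\omega)$ and $\dot\psi_1=\dot\psi(1,0)\ne0$.

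The proband likelihood is a correctly specified binary likelihood with log odds $\log(p_i/p_{n+i})$. The derivative of the log odds in $\theta$ is $O(\tau)$, and its derivative in $\Lambda_0$ in the direction $f$ is $O(\|f\|)$. By the information identity, the probands contribute $O(\tau\|f\|)$ to $\cJ_\theta f$. By direct differentiation, the relatives contribute
\[
\PP\Big[\dot\psi\Big(\delta_0+N(\tau),\sum_{j\ge0}e_jT_j\Big)\sum_{j\ge0}e_jf(T_j)-\dot\psi(\delta_0,e_0A)\,e_0f(A)\Big].
\]
Let $\E_1$ and $\E_0$ denote expectation for a case family and a control family. Since $\Pr\{N_i(\tau)>0\}=O(\tau)$,
\begin{equation}\label{J}
\cJ_\theta f=\dot\psi_1\,\E_1\sum_{j\ge1}e_jf(T_j)+O(\tau\|f\|).
\end{equation}
For $k\geq2$, $g_k$ is positive and nondecreasing. So for $f=g_k$ the expectation in (\ref{J}) is at least $y^*\|g_k\|/\nu$. Hence $\cJ_\theta g_k\ne0$ for all such $k$ once $\tau$ is small.

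Now suppose that there are no covariates, so that the proband likelihood is constant. Put $R^{(r)}(t)=\E_rR(t)\in[y^*,m]$ for $r=0,1$. From the martingale form of the score and the definition of $L_2$,
\[
\cI=\frac{\dot\psi_1^2}{\psi_1}\int_0^\tau R^{(1)}dt+O(\tau^2),\qquad L_2'=\frac{\dot\psi_1R^{(1)}}{R^{(0)}+\psi_1R^{(1)}}+O(\tau).
\]
By (\ref{bd}), the norms of $V_l$, $W$ and $L_l$ are $O(\tau)$. So for small $\tau$ we have $\rho<1$, and $\zeta_k=-L_2+O(\tau^2)$ uniformly over $2\le k\le\infty$. By (\ref{J}), $\cJ L_2=\dot\psi_1\int_0^\tau R^{(1)}L_2'\,dt+O(\tau^2)$. Therefore
\[
\cD_k=\frac{\dot\psi_1^2}{\psi_1}\int_0^\tau\frac{R^{(0)}R^{(1)}}{R^{(0)}+\psi_1R^{(1)}}\,dt+O(\tau^2)\ge c\tau-C\tau^2,
\]
which is positive for small $\tau$. \hfill$\square$

\section{References}
\begin{description}
\item Anderson, D. G. (1965). Iterative procedures for nonlinear integral equations. {\em Journal of the ACM} {\bf 12}, 547--560.
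\item Cheng, G. (2010). How many iterations are sufficient for semiparametric estimation? arXiv:1009.2111.
\item Gorfine, M., Bordo, N. and Hsu, L. (2017). A fully nonparametric estimator of the marginal survival function based on case-control clustered age-at-onset data. {\em Biostatistics} {\bf 18}, 76--90.
\item Gorfine, M., Zucker, D. M. and Hsu, L. (2009). Case-control survival analysis with a general semiparametric shared frailty model: a pseudo full likelihood approach. {\em Annals of Statistics} {\bf 37}, 1489--1517. arXiv:math/0703300.
\item Graber-Naidich, A., Gorfine, M., Malone, K. E. and Hsu, L. (2011). Missing genetic information in case-control family data with general semi-parametric shared frailty model. {\em Lifetime Data Analysis} {\bf 17}, 175--194.
\item Hsu, L., Chen, L., Gorfine, M. and Malone, K. (2004). Semiparametric estimation of marginal hazard function from case-control family studies. {\em Biometrics} {\bf 60}, 936--944.
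\item Keiding, N. and Gill, R. D. (1990). Random truncation models and Markov processes. {\em Annals of Statistics} {\bf 18}, 582--602.
\item Robinson, P. M. (1988). The stochastic difference between econometric statistics. {\em Econometrica} {\bf 56}, 531--548.
\item Shih, J. H. and Chatterjee, N. (2002). Analysis of survival data from case-control family studies. {\em Biometrics} {\bf 58}, 502--509.
\item Stute, W. and Wang, J.-L. (2008). The central limit theorem under random truncation. {\em Bernoulli} {\bf 14}, 604--622.
\item Thompson, A. C. (1963). On certain contraction mappings in a partially ordered vector space. {\em Proceedings of the American Mathematical Society} {\bf 14}, 438--443.
\item van der Vaart, A. W. and Wellner, J. A. (1996). {\em Weak Convergence and Empirical Processes}. New York: Springer.
\item Woodroofe, M. (1985). Estimating a distribution function with truncated data. {\em Annals of Statistics} {\bf 13}, 163--177.
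\item Zucker, D. M. and Gorfine, M. (2018). An improved fully nonparametric estimator of the marginal survival function based on case-control clustered data. arXiv:1812.00641.
\item Zucker, D. M., Gorfine, M. and Hsu, L. (2008). Pseudo-full likelihood estimation for prospective survival analysis with a general semiparametric shared frailty model: asymptotic theory. {\em Journal of Statistical Planning and Inference} {\bf 138}, 1998--2016.
\end{description}

\end{document}
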